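# A Sharp Distribution-Free Limit on Subspace Inference for the Laplace Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace inference restricts the Laplace approximation of a neural network to $s$ directions in parameter space, and the best directions are known in closed form. We ask how much predictive variance they can carry to new inputs. For a fixed linearization and $N$ independent training inputs, the worst-case answer is of order $\frac sN\ln(2+d/s)$ in units of the noise variance. Here $d$ is an effective number of parameters, and a test input with full epistemic variance $v$ has weight $(1+v)^{-2}$. The bound holds for every input distribution, architecture, prior precision and noise level. Both the logarithm and the exponent 2 are optimal. Consequently, a faithful subspace needs dimension at least of order $d$. The case $s=1$ gives a lower bound for sample covariance matrices without any moment, boundedness or small-ball assumption. We also treat several outputs, subspaces fitted to the test set and, at the cost of a mutual information term, trained linearization points.

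## 1 INTRODUCTION

The Laplace approximation (LA) equips a neural network with a Gaussian posterior (MacKay, 1992). Together with a linearization of the network, it gives predictive variances in closed form (Immer et al., 2021). For $p$ parameters its covariance has $p^2$ entries, so one often lets only an $s$-dimensional subspace of the parameters vary (Izmailov et al., 2019; Daxberger et al., 2021).

Faller and Martin (2025) determined the subspace whose predictive covariance on given inputs is closest to that of the full LA. They also showed that no subspace exceeds the full variance, and proposed ranking subspaces by the total variance they retain. This leaves open how large the winning score can be. *How much variance can the best $s$ directions carry to new inputs from the training distribution?*

Consider scalar regression. Let $v(x)$ and $v_P(x)$ be the epistemic variances of the full LA and of a subspace model $P$, divided by the noise variance. On the $N$ training inputs, a trace identity bounds the average of $v_P$ by $s/N$. New inputs are harder, because the optimal subspace seeks out the directions that the training sample happened to miss. With $p=N+1$, one direction keeps its entire prior variance, however large that is.

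We determine how much a subspace can gain in this way. For a fixed linearization and any input distribution $\nu$,

$$
\mathbb E\max_{\operatorname{rank}P=s}\int\frac{v_P(x)}{(1+v(x))^2}\,\nu(dx)\le\frac{8s}{N}\Big[5+\ln\Big(1+\frac ds\Big)\Big], \tag{1}
$$

where $d/N$ is the expected value of the same integral for the full LA. Thus, over the inputs at which epistemic uncertainty does not dominate the noise, the best subspace gains at most a logarithmic factor on $s/N$.

We make four contributions.

1. We prove (1) for any number of outputs, together with an exponential tail bound (Theorem 1).
2. We deduce that retaining a constant share of the weighted variance requires $s=\Omega(d)$. A corresponding bound covers the test-fitted optimum of Faller and Martin (2025).
3. We obtain a lower bound for regularized sample covariance matrices that holds for every distribution and every ratio of $N$ to $p$.
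4. We show that neither the logarithm nor the exponent in (1) can be improved.

Section 2 discusses earlier results and Section 3 fixes the setting. Section 4 states the theorem and its consequences, and Section 5 gives the matching examples. Longer proofs are in the Appendix.

## 2 RECENT WORK

**Subspace Laplace Approximations.** Besides Faller and Martin (2025), the closest work is that of Raha et al. (2026). They compare subsets of parameters through an idealized predictive variance, in which the Jacobian is taken at a deterministic limit and the empirical curvature is replaced by its mean. That quantity is at most $s/N$ in our units, directly from its definition. We keep the empirical curvature, which need not be close to its mean, and allow all data-dependent subspaces.

Edeling and Coveney (2026) construct curvature-based subspaces, and Fifen et al. (2026) add back variance on the complement of a Krylov subspace. For particular kernels, Burt et al. (2020) give lower bounds on the number of inducing variables in a sparse variational Gaussian process, which is a different approximation.

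**Lower Bounds for Sample Covariances.** Our problem requires bounding an empirical covariance from below by a population covariance. Matrix concentration does this when the ratio of prior variance to noise variance is uniformly bounded by some $\rho$ (Tropp, 2012; Rudi et al., 2015). It gives a variance of order $(1+\rho\ln p)/N$ per direction, which degenerates for weak priors or small noise.

Oliveira (2016), Koltchinskii and Mendelson (2015) and Mourtada (2022) use moment or small-ball conditions, with $N$ at least a multiple of $p$. Cohen et al. (2015) avoid such conditions by downweighting a fraction of order $p\ln p/N$ of the population, which is informative for $N\gg p\ln p$. Theorem 1 has none of these restrictions and uses an explicit weight. We know of no earlier spectral bound with this weight, although the same factor shrinks the least squares predictor of Forster and Warmuth (2002).

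**Tools.** Our proof uses the inverse moment identity of volume sampling (Dereziński and Warmuth, 2018), in the Bernoulli form of Dereziński and Mahoney (2019). The independent subsample that we extract is related to the decomposition of volume-rescaled samples by Dereziński et al. (2022). Here, however, the full sample must remain i.i.d. Exterior algebra was used to bound sums of eigenvalues of random matrices by Huang (2018). The mutual information argument follows Russo and Zou (2016) and Xu and Raginsky (2017).

## 3 TERMINOLOGY AND BACKGROUND

**Setup.** The training inputs $\mathcal D=(x_1,\dots,x_N)$ are i.i.d. with law $\nu$. Let $J_x\in\mathbb R^{C\times p}$ be the Jacobian of a network with $C$ outputs, and let $H_x\succeq0$ be the Hessian of the negative log-likelihood in those outputs. Put $\Phi_x=J_x^\top H_x^{1/2}$. For Gaussian regression, $\Phi_x=J_x^\top/\sigma$. The generalized Gauss-Newton (GGN) form of the LA has precision and covariance

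$$
A=A_0+\sum_{i=1}^N\Phi_{x_i}\Phi_{x_i}^\top,\qquad\Psi=A^{-1},
$$

where $A_0\succ0$ is the prior precision, usually $\lambda I$.

**Fixed Linearization.** Except in Corollary 4, we assume that $A_0$ and the measurable map $x\mapsto\Phi_x$ do not depend on $\mathcal D$. They are otherwise arbitrary. This covers last-layer regression on a pretrained backbone, and regression networks linearized at initial or pretrained weights. It also covers any trained network whose GGN is evaluated on $N$ fresh inputs. Curvature from earlier data can then be included in $A_0$.

**Subspace Models.** A matrix $P\in\mathbb R^{p\times s}$ of rank $s$ defines the parameter covariance

$$
\Psi_P=P(P^\top AP)^{-1}P^\top .
$$

The epistemic predictive covariances of the full and subspace models are $\Sigma_x=J_x\Psi J_x^\top$ and $\Sigma_{P,x}=J_x\Psi_PJ_x^\top$. We measure them in the units set by the likelihood:

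$$
V_x=\Phi_x^\top\Psi\Phi_x,\qquad v(x)=\operatorname{Tr}V_x,\qquad v_P(x)=\operatorname{Tr}(\Phi_x^\top\Psi_P\Phi_x).
$$

**Weighted Trace.** Define

$$
\omega(x)=\frac1{(1+v(x))\det(I+V_x)},\qquad T(P)=\int\omega\,v_P\,d\nu,\qquad T_s=\max_{\operatorname{rank}P=s}T(P).
$$

The weight does not depend on $P$, and it equals $(1+v)^{-2}$ for $C=1$. For every $C$ it tends to one as $v\to0$ and is at least $1/(2e)$ where $v\le1$. The full LA has the value $T_p$. Since $\omega v\le1/4$, all these integrals exist.

**Effective Number of Parameters.** We set $d=N\,\mathbb E\,T_p$. To interpret this number, let $C=1$ and let $h_1,\dots,h_{N+1}$ be the ridge leverage scores of a sample of size $N+1$. The Sherman-Morrison formula and exchangeability give

$$
d=\frac N{N+1}\,\mathbb E\sum_{i=1}^{N+1}h_i(1-h_i).
$$

MacKay's number of well-determined parameters is $\sum_ih_i$. Its mean is therefore comparable to $d$ whenever the leverages stay away from one.

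## 4 THE VARIANCE CARRIED BY A SUBSPACE MODEL

We start from a weighted population version of the observations of Faller and Martin (2025).

**Lemma 1.** *We have $\Psi_P\preceq\Psi$ and $\operatorname{Tr}(\Psi_PA)=s$. Moreover, $T_s$ is the sum of the $s$ largest eigenvalues of $\Psi^{1/2}G\Psi^{1/2}$, where $G=\int\omega(x)\Phi_x\Phi_x^\top\,\nu(dx)$.*

Indeed, $\Pi=A^{1/2}\Psi_PA^{1/2}$ is the orthogonal projection onto the range of $A^{1/2}P$, which gives the first two claims. The third is Ky Fan's maximum principle applied to $T(P)=\operatorname{Tr}(\Pi\,\Psi^{1/2}G\Psi^{1/2})$.

### 4.1 A Bound for the Best Subspace

Put $m=\min(N,p)$ and $K=2(C+1)(1+1/C)^C$. Then $K=8$ for $C=1$, and $K\le2e(C+1)$ in general.

**Theorem 1 (Variance of the best subspace).** *For all $\nu$, $\Phi$, $A_0\succ0$, $N\ge1$ and $1\le s\le p$,*

$$
\mathbb E\,T_s\le\frac{Ks}N\Big[5+\ln\Big(1+\frac{Cd}s\Big)\Big] \tag{2}
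$$

*and*

$$
\mathbb E\exp\Big(\frac{NT_s}K-s\Big[2+\ln\Big(1+\frac ms\Big)\Big]\Big)\le5. \tag{3}
$$

*In particular, with probability at least $1-\delta$, every $P$ of rank $s$ satisfies*

$$
T(P)\le\frac KN\Big(s\Big[2+\ln\Big(1+\frac ms\Big)\Big]+\ln\frac5\delta\Big). \tag{4}
$$

Appendix A contains the proof. The difficulty is that the weight depends on the whole sample. One could compute it from half of the sample and apply a matrix Chernoff bound to the other half. But this can make $v$ arbitrarily larger, for instance for Gaussian features with $N/2<p\le N$ and $\lambda\to0$.

We instead set aside a subsample chosen with determinantal probabilities. On average this increases the posterior covariance only by the factor $C+1$. The selected inputs become dependent through a normalizing factor $1/\det A$. Conditioning on two draws from the centred posterior cancels that factor exactly and makes them independent again.

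### 4.2 Consequences

The following corollaries are proved in Appendix B.

**Corollary 1 (Necessary dimension).** *Let $0<\eta\le1$. Suppose that a rule, which may use both $\mathcal D$ and $\nu$, selects $P$ of rank $s$ with $\mathbb E\,T(P)\ge\eta\,\mathbb E\,T_p$. Then*

$$
s\ge\frac{\eta\,d}{2K\,[5+\ln(1+2CK/\eta)]}.
$$

The hypothesis holds, in particular, if $v_P\ge\eta v$ at all inputs. A small fraction of the parameters can therefore suffice only when $d$ is itself small compared with $p$. For example, suppose that $C=1$ and that $1/2\le v(x)\le2$ with probability $\tau$ over the training sample and a new input. Then $d\ge2\tau N/9$, so for fixed $\tau$ the dimension must grow linearly with $N$.

The optimal baseline of Faller and Martin (2025) is fitted to the test inputs on which it is evaluated. It obeys a similar bound.

**Corollary 2 (Subspaces fitted to the test set).** *Let $x_1^*,\dots,x_n^*$ be i.i.d. with law $\nu$ and independent of $\mathcal D$. Then*

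$$
\mathbb E\max_{\operatorname{rank}P=s}\frac1n\sum_{j=1}^n\omega(x_j^*)v_P(x_j^*)\le\frac{(2K+1)s}{\min(n,N)}\Big[5+\ln\Big(1+\frac{Cd}s\Big)\Big].
$$

For scalar regression, this controls their unweighted trace criterion on the inputs whose full variance is at most $L\sigma^2$, for any $L>0$:

$$
\mathbb E\max_P\frac1n\sum_{j:\,\Sigma_{x_j^*}\le L\sigma^2}\Sigma_{P,x_j^*}\le\frac{17(1+L)^2\sigma^2s}{\min(n,N)}\Big[5+\ln\Big(1+\frac ds\Big)\Big]. \tag{5}
$$

The case $s=1$ of the theorem can be stated without reference to networks.

**Corollary 3 (Sample covariance matrices).** *Let $\phi,\phi_1,\dots,\phi_N$ be i.i.d. vectors in $\mathbb R^p$ with any distribution. Let $A=A_0+\sum_i\phi_i\phi_i^\top$ with $A_0\succ0$. With probability at least $1-\delta$,*

$$
A\succeq\frac{N}{8\ln\big(37(1+m)/\delta\big)}\;\mathbb E_\phi\,\frac{\phi\phi^\top}{(1+\phi^\top A^{-1}\phi)^2}.
$$

The exponential moment in (3) also lets us relax the assumption of a fixed linearization.

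**Corollary 4 (Trained linearization).** *Let $\Phi$ and $A_0$ depend measurably on a random variable $\hat\vartheta$, such as trained weights and hyperparameters. With $\operatorname{MI}$ denoting mutual information,*

$$
\mathbb E\,T_s\le\frac KN\Big(s\Big[2+\ln\Big(1+\frac ms\Big)\Big]+\ln5+\operatorname{MI}(\hat\vartheta;\mathcal D)\Big).
$$

For example, selecting the prior precision from $r$ candidates costs at most $\ln r$ in the last term.

**Limitations.** For deterministic end-to-end training the mutual information can be infinite, and Corollary 4 then says nothing. Some restriction is unavoidable. If $\nu$ has no atoms, $p=C=1$, $A_0=1$, and $\Phi_x$ is zero on $\mathcal D$ and one elsewhere, then $T_1=1/4$.

The results do not concern out-of-distribution inputs. In classification they measure variance through $H_x$, so they do not control common shifts of all logits. We have not optimized the constants or the dependence on $C$, including the form of the weight for $C>1$.

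## 5 EXAMPLES

Two linear models with $C=1$ show that Theorem 1 is sharp. We write $\phi$ for $\Phi_x$. Both propositions are proved in Appendix C.

### 5.1 Necessity of the Logarithm

The logarithm comes from directions that the training sample misses by chance.

**Proposition 1.** *Let $p\ge8s$, $N\ge p\ln(p/s)$ and $b=\frac12\ln(p/s)$. Let $A_0=I$. Let $\phi$ equal each standard basis vector with probability $b/N$, and zero otherwise. Then $p/8\le d\le p$ and*

$$
\mathbb E\,T_s\ge\frac{s}{512N}\Big[5+\ln\Big(1+\frac ds\Big)\Big].
$$

Thus (2) is attained up to an absolute constant, for every $s$ and arbitrarily large $d/s$.

### 5.2 Necessity of the Weight

The quadratic weight is forced by models near the interpolation threshold.

**Proposition 2.** *Let $1\le s\le k\le N-2$ be integers, and put $L=N/k$ and $p=N+s$. Let $\phi\sim\mathcal N(0,I_p)$ and $A_0=(N/L^2)I$. Let $P$ span the orthogonal complement of the training features. Then*

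$$
\mathbb E\int_{\{v\le96L\}}v_P\,d\nu\ge\frac{L^2s}{48N}.
$$

Hence the quadratic growth in $L$ in (5) occurs at all scales up to $N/s$. Taking $k=s$ also shows that the exponent in (1) cannot be lowered. With the weight $(1+v)^{-\gamma}$ and $0\le\gamma<2$, the left side of (1) would be at least a constant times $\frac sN(N/s)^{2-\gamma}$.

## 6 CONCLUSION

We have determined, up to constants, the largest weighted variance that an $s$-dimensional Laplace approximation can carry to new inputs. For a fixed linearization, each dimension contributes on average at most a logarithmic multiple of $1/N$, whatever the distribution and the prior. A better choice of subspace can approach this limit but cannot make the required dimension much smaller than $d$. Subspace dimensions are therefore more informative when reported relative to the effective number of parameters than relative to $p$. It remains open which stability properties of end-to-end training could replace the mutual information in Corollary 4.

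# Supplementary Materials

## A THE BOUND FOR THE BEST SUBSPACE

### A.1 Two Matrix Lemmas

For a symmetric $p\times p$ matrix $Y$ and $q\in(0,1)$, put

$$
D_q(Y)=\det\big((1-q)I+qe^Y\big).
$$

Write $Y_-\succeq0$ for the negative part of $Y$, and let $\kappa=1-1/e$.

**Lemma 2.** *If $0\preceq R\preceq I$, then*

$$
\operatorname{Tr}(RY)\le(\operatorname{Tr}R)\ln\frac1q+\ln D_q(Y)+\min\Big\{q\operatorname{Tr}Y_-,\;p\ln\frac1{1-q}\Big\}.
$$

*Proof.* The function $\ell(y)=\ln(1-q+qe^y)$ is bounded below by $y+\ln q$ and by $\ln(1-q)$. By concavity of the logarithm, it is also bounded below by $qy$. For $r\in[0,1]$, writing $\ell=r\ell+(1-r)\ell$ gives

$$
\ell(y)\ge r(y+\ln q)-\min\Big\{qy_-,\ln\frac1{1-q}\Big\}.
$$

Apply this to each eigenvalue of $Y$, with $r$ the corresponding diagonal entry of $R$ in an eigenbasis of $Y$, and sum. ∎

**Lemma 3.** *Let $W_1,\dots,W_k$ be i.i.d. positive semi-definite matrices with trace at most one and mean $\bar W$, where $k\ge0$. For $a\ge0$,*

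$$
\mathbb E\,D_q\Big(a\kappa\bar W-\sum_iW_i\Big)\le\max_{0\le y\le1}e^{ay}(1-y)^k, \tag{6}
$$

$$
\mathbb E\,D_q\Big(\sum_iW_i-2k\bar W\Big)\le1. \tag{7}
$$

*Proof.* Let $Y^{[r]}$ be the $r$-th additive compound of $Y$. It is a symmetric matrix of order $\binom pr$ that depends linearly on $Y$. Its eigenvalues are the sums of $r$ eigenvalues of $Y$ with distinct indices, and $Y^{[0]}=0$. Expanding the determinant gives

$$
D_q(Y)=\sum_{r=0}^pq^r(1-q)^{p-r}\operatorname{Tr}\exp Y^{[r]}. \tag{8}
$$

We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3, applied repeatedly). For a fixed symmetric $H$ and independent bounded symmetric $Z_i$,

$$
\mathbb E\operatorname{Tr}\exp\Big(H+\sum_iZ_i\Big)\le\operatorname{Tr}\exp\Big(H+\sum_i\ln\mathbb Ee^{Z_i}\Big).
$$

The trace assumption gives $0\preceq W_i^{[r]}\preceq I$ for every $r$. On $[0,1]$ we have $e^{-y}\le1-\kappa y$. The logarithm is operator monotone and $\operatorname{Tr}\exp$ is monotone, so

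$$
\begin{aligned}
\mathbb E\operatorname{Tr}\exp\Big(a\kappa\bar W^{[r]}-\sum_iW_i^{[r]}\Big)
&\le\operatorname{Tr}\exp\Big(a\kappa\bar W^{[r]}+k\ln(I-\kappa\bar W^{[r]})\Big)\\
&\le\binom pr\max_{0\le y\le1}e^{ay}(1-y)^k .
\end{aligned}
$$

Inserting this in (8) proves (6).

Similarly, $e^y\le1+2y$ on $[0,1]$ gives $\ln\mathbb E\exp W_i^{[r]}\preceq2\bar W^{[r]}$. For the matrix in (7), the $r$-th expected trace in (8) is therefore at most $\binom pr$. ∎

### A.2 Proof of Theorem 1

Put $t=C+1$ and $\alpha=(1-1/t)^C$. Then $K=2t/\alpha$ and $\alpha t\le C$. The argument has four parts.

1. We select a subsample that is conditionally i.i.d. and whose removal changes $\Psi$ little on average.
2. We show that the subsample is large enough.
3. We apply Lemmas 2 and 3 to it.
4. We average over the auxiliary randomness.

**Part 1: The subsample.** Let $\phi_{ic}$ be the $c$-th column of $\Phi_{x_i}$. For a mask $\varepsilon\in\{0,1\}^{N\times C}$, define

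$$
B=\frac{A_0}t+\sum_{i,c}\varepsilon_{ic}\,\phi_{ic}\phi_{ic}^\top,\qquad S=\{i:\varepsilon_{ic}=0\text{ for all }c\},\qquad k=|S|.
$$

The matrix $B\succ0$ does not involve the inputs indexed by $S$, and

$$
B+\sum_{i\in S}\Phi_{x_i}\Phi_{x_i}^\top\preceq A. \tag{9}
$$

Let $\beta$ be the law of a mask with independent Bernoulli$(1/t)$ entries. A determinant is affine in the coefficient of a rank-one summand. Hence, for every vector $w$,

$$
\sum_\varepsilon\beta(\varepsilon)\det(tB+ww^\top)=\det(A+ww^\top). \tag{10}
$$

Taking $w=0$ shows that $\beta(\varepsilon)\det(tB)/\det A$ is a probability distribution. Given $\mathcal D$, draw $\varepsilon$ from it. Applying the identity $\det(Q+ww^\top)=\det(Q)(1+w^\top Q^{-1}w)$ on both sides of (10) yields

$$
\mathbb E[B^{-1}\mid\mathcal D]=t\Psi. \tag{11}
$$

Given $\mathcal D$, and independently of $\varepsilon$, draw $\Theta\in\mathbb R^{p\times2}$ with independent $\mathcal N(0,\Psi)$ columns. Put

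$$
g(x)=\exp\big(-\tfrac12\|\Phi_x^\top\Theta\|_F^2\big),\qquad z=\int g\,d\nu>0 .
$$

For each fixed $x$, a Gaussian integral gives

$$
\mathbb E[g(x)\mid\mathcal D]=\frac1{\det(I+V_x)}. \tag{12}
$$

The conditional density of $\Theta$ is $(2\pi)^{-p}\det(A)\exp(-\frac12\operatorname{Tr}\Theta^\top A\Theta)$. Its factor $\det A$ cancels the denominator in the law of the mask. So the joint density of $(\mathcal D,\varepsilon,\Theta)$ with respect to $\nu^{\otimes N}\otimes\beta\otimes d\Theta$ is

$$
(2\pi)^{-p}\det(tB)\,e^{-\frac12\operatorname{Tr}\Theta^\top A_0\Theta}\prod_{i=1}^Ng(x_i). \tag{13}
$$

Let $\mathcal F$ be generated by $\varepsilon$, $\Theta$ and $(x_i)_{i\notin S}$. The inputs indexed by $S$ enter (13) only through the product. Given $\mathcal F$, they are therefore i.i.d. with law $g\,d\nu/z$.

**Part 2: Its size.** Under $\beta$, each row of the mask vanishes with probability $\alpha$. By (13), the joint density of $(k,\Theta)$ has the form

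$$
f_N(k,\Theta)=\binom Nk(\alpha z)^kF_{N-k}(\Theta).
$$

Here $F_j(\Theta)$ is the integral of (13), for sample size $j$, over all inputs and all masks without a zero row. It does not depend on $N$.

The same construction applies to sample size $N+r$ for any integer $r\ge0$, and

$$
f_{N+r}(k+r,\Theta)=\frac{(N+r)!}{N!}\,\frac{k!}{(k+r)!}\,(\alpha z)^rf_N(k,\Theta).
$$

Sum over $k$ and integrate over $\Theta$. The left side has total mass at most one, so

$$
\mathbb E\Big[(N\alpha z)^r\frac{k!}{(k+r)!}\Big]\le1. \tag{14}
$$

Put $c_0=1/(2\kappa)<4/5$, and define

$$
a=c_0N\alpha z,\qquad\Gamma=\sum_{r\ge0}\frac{a^r\,k!}{(k+r)!}\ge1 .
$$

By (14), $\mathbb E\,\Gamma\le1/(1-c_0)\le5$. For $y\in[0,1]$,

$$
e^{ay}(1-y)^k=\sum_{r\ge0}\frac{a^r\,k!}{(k+r)!}\binom{k+r}ry^r(1-y)^k\le\Gamma,
$$

because binomial probabilities are at most one.

Let $S'$ consist of the first $k'=\min(k,\lceil a\rceil)$ elements of $S$. Then

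$$
\max_{0\le y\le1}e^{ay}(1-y)^{k'}\le\Gamma. \tag{15}
$$

For $k'=k$ this was just shown. Otherwise $k'\ge a$, and the maximum is at most one.

**Part 3: Concentration.** Define

$$
u(x)=\operatorname{Tr}(\Phi_x^\top B^{-1}\Phi_x),\qquad W(x)=\frac{B^{-1/2}\Phi_x\Phi_x^\top B^{-1/2}}{1+u(x)},\qquad M=N\int g\,W\,d\nu .
$$

The objects $B$, $M$, $a$ and $S'$ are $\mathcal F$-measurable. Given $\mathcal F$, the matrices $W(x_i)$ with $i\in S'$ are i.i.d., have trace at most one, and have mean $\bar W=M/(Nz)$. Note that $a\kappa\bar W=\alpha M/2$. Put

$$
Y=\frac\alpha2M-\sum_{i\in S'}W(x_i),\qquad U=\sum_{i\in S'}\operatorname{Tr}W(x_i).
$$

Fix a deterministic $q\in(0,1)$. By (6) and (15),

$$
\mathbb E\,D_q(Y)\le\mathbb E\,\Gamma\le5. \tag{16}
$$

Since $M\succeq0$, we also have $\operatorname{Tr}Y_-\le U\le N$.

Let $P$ be any matrix of rank $s$, and put $R=B^{1/2}\Psi_PB^{1/2}$. Lemma 1 and (9) give $\Psi_P\preceq\Psi\preceq B^{-1}$, so $0\preceq R\preceq I$. They also give

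$$
\operatorname{Tr}R+\sum_{i\in S'}\operatorname{Tr}\big(RW(x_i)\big)\le\operatorname{Tr}(\Psi_PA)=s .
$$

Each of the two terms on the left is thus at most $s$. Lemma 2 now yields

$$
\frac\alpha2\operatorname{Tr}(RM)\le s+s\ln\frac1q+\ln D_q(Y)+\Delta,\qquad\Delta=\min\Big\{qU,\;p\ln\frac1{1-q}\Big\}. \tag{17}
$$

**Part 4: Averaging.** Fix $\mathcal D$ and $P$. We have

$$
\operatorname{Tr}(RM)=N\int\frac{g(x)\,v_P(x)}{1+u(x)}\,\nu(dx).
$$

Given $\mathcal D$, the variable $g(x)$ depends only on $\Theta$ and $u(x)$ depends only on $\varepsilon$, so they are independent. By (11), $u(x)$ has conditional mean $tv(x)$. Jensen's inequality and (12) give

$$
\mathbb E[\operatorname{Tr}(RM)\mid\mathcal D]\ge N\int\frac{v_P(x)}{\det(I+V_x)\,(1+tv(x))}\,\nu(dx)\ge\frac Nt\,T(P).
$$

Put $Z=\mathbb E[D_q(Y)\mid\mathcal D]$, so that $\mathbb EZ\le5$ by (16). Take conditional expectations in (17), apply Jensen's inequality to the logarithm, and maximize over $P$. This gives

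$$
\frac{NT_s}K\le s+s\ln\frac1q+\mathbb E[\Delta\mid\mathcal D]+\ln Z. \tag{18}
$$

To prove (3), choose $q=s/(s+m)$. If $m=N$, then $\Delta\le qN\le s$. If $m=p$, then $\Delta\le p\ln(1+s/p)\le s$. Exponentiating (18) proves (3), and Markov's inequality gives (4).

To prove (2), note that $k'\le a+1$ and $\operatorname{Tr}\bar W\le1$. Therefore

$$
\mathbb E[U\mid\mathcal F]=k'\operatorname{Tr}\bar W\le c_0\alpha\operatorname{Tr}M+1 .
$$

The function $u\mapsto u/(1+u)$ is concave, so (11) and (12) imply

$$
\mathbb E[\operatorname{Tr}M\mid\mathcal D]\le N\int\frac{tv(x)}{\det(I+V_x)\,(1+tv(x))}\,\nu(dx)\le tNT_p .
$$

Hence $\mathbb EU\le Cd+1$. Choose $q=s/(s+Cd+1)$, so that $\mathbb E\Delta\le s$. Taking expectations in (18) gives

$$
\frac{N\,\mathbb ET_s}K\le2s+s\ln\Big(1+\frac{Cd+1}s\Big)+\ln5\le s\Big[2+\ln10+\ln\Big(1+\frac{Cd}s\Big)\Big].
$$

Since $2+\ln10<5$, this proves (2). ∎

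## B PROOFS OF THE CONSEQUENCES

**Corollary 1.** Put $y=d/s$ and $L=2K/\eta$. The hypothesis and (2) give $\eta y\le K[5+\ln(1+Cy)]$. From $1+Cy\le(1+CL)(1+y/L)$ we obtain $\ln(1+Cy)\le\ln(1+CL)+y/L$. Hence $\eta y/2\le K[5+\ln(1+CL)]$, which is the claim. ∎

**Corollary 2.** If $d=0$, the left side vanishes, so assume $d>0$. Condition on $\mathcal D$ and put

$$
W_j=\omega(x_j^*)\,\Psi^{1/2}\Phi_{x_j^*}\Phi_{x_j^*}^\top\Psi^{1/2}.
$$

These matrices are i.i.d. with trace at most one. Their mean $\bar W=\Psi^{1/2}G\Psi^{1/2}$ has trace $T_p$. Let $Y=\sum_jW_j-2n\bar W$, so that $\operatorname{Tr}Y_-\le2nT_p$. Lemma 2 with $R=A^{1/2}\Psi_PA^{1/2}$ gives, for all $P$ of rank $s$ at once,

$$
\sum_j\omega(x_j^*)v_P(x_j^*)\le2nT_s+s\ln\frac1q+2qnT_p+\ln D_q(Y).
$$

By (7) and Jensen's inequality, $\mathbb E\ln D_q(Y)\le0$. With $q=s/(s+nd/N)$, the expected maximum in the corollary is at most

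$$
2\,\mathbb ET_s+\frac sn\Big[2+\ln\Big(1+\frac{nd}{Ns}\Big)\Big]\le2\,\mathbb ET_s+\frac s{\min(n,N)}\Big[2+\ln\Big(1+\frac ds\Big)\Big].
$$

For $n>N$, the last step uses $\ln(1+ry)\le r\ln(1+y)$ with $r=n/N\ge1$. Now apply (2). ∎

**Corollary 3.** By Lemma 1, $G\preceq T_1A$. Apply (4) with $C=s=1$ and use $5e^2<37$. ∎

**Corollary 4.** Let $F(\hat\vartheta,\mathcal D)$ be the exponent in (3), which is bounded. Applying (3) for each fixed value of $\hat\vartheta$ shows that $e^F$ has mean at most five under the product of the two marginal laws.

The Donsker-Varadhan inequality states that $\mathbb E_QF\le D_{\mathrm{KL}}(Q\|Q')+\ln\mathbb E_{Q'}e^F$. Take $Q$ to be the joint law and $Q'$ the product law. This gives $\mathbb EF\le\operatorname{MI}(\hat\vartheta;\mathcal D)+\ln5$. ∎

## C PROOFS FOR THE EXAMPLES

Both proofs use the Paley-Zygmund inequality: for $Q\ge0$ with $0<\mathbb EQ^2<\infty$,

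$$
\Pr(Q\ge\mathbb EQ/2)\ge\frac{(\mathbb EQ)^2}{4\,\mathbb EQ^2}.
$$

**Proposition 1.** The assumptions give $b\ge1$ and $pb/N\le1/2$. Let $k_j\sim\operatorname{Bin}(N,b/N)$ count the training features equal to the $j$-th basis vector, and put $v_j=1/(1+k_j)$. The matrix $N\Psi^{1/2}G\Psi^{1/2}$ is diagonal with entries $bv_j/(1+v_j)^2$. Each entry lies between $bv_j/4$ and $bv_j$. Moreover,

$$
\frac1{1+b}\le\mathbb Ev_j=\frac{1-(1-b/N)^{N+1}}{(N+1)b/N}\le\frac1b,
$$

where the first inequality is Jensen's. Hence $p/8\le d\le p$.

Let $Q$ be the number of indices with $k_j=0$. Then $\mathbb EQ=p(1-b/N)^N\ge pe^{-2b}=s$. Since $1-2b/N\le(1-b/N)^2$, we also have

$$
\mathbb EQ^2\le\mathbb EQ+(\mathbb EQ)^2\le2(\mathbb EQ)^2.
$$

So $Q\ge s/2$ with probability at least $1/8$. Each such index contributes an eigenvalue $b/4$, and Lemma 1 gives

$$
N\,\mathbb ET_s\ge\frac18\cdot\frac s2\cdot\frac b4=\frac{s\ln(p/s)}{128}.
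$$

Finally, $5+\ln(1+d/s)\le4\ln(p/s)$, because $d\le p$ and $p/s\ge8$. ∎

**Proposition 2.** Put $\lambda=N/L^2=k^2/N$ and choose $P$ with orthonormal columns. Then $P^\top AP=\lambda I_s$. At a new input, $v_P=\|P^\top\phi\|^2/\lambda$ has the law of $\chi_s^2L^2/N$. Since $\mathbb E(\chi_s^2)^2\le3s^2$,

$$
\Pr\Big(v_P\ge\frac{sL^2}{2N}\Big)\ge\frac1{12}.
$$

Let $H'$ be the leading principal submatrix of $\sum_i\phi_i\phi_i^\top$ of order $p'=N-k-1\ge1$. It is a Wishart matrix with $N$ degrees of freedom, so

$$
\mathbb E\operatorname{Tr}(H')^{-1}=\frac{p'}{N-p'-1}\le L.
$$

By Cauchy interlacing, the $p'$ largest eigenvalues of $A$ are at least the corresponding eigenvalues of $H'$. The other $s+k+1\le3k$ eigenvalues are at least $\lambda$. Therefore

$$
\mathbb Ev=\mathbb E\operatorname{Tr}\Psi\le L+\frac{3k}\lambda=4L,
$$

and Markov's inequality gives $\Pr(v>96L)\le1/24$. With probability at least $1/24$, we thus have both $v\le96L$ and $v_P\ge sL^2/(2N)$, which proves the claim. ∎
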